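\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ob}{\overline{\Omega}}

\begin{document}

\title{On optimal relaxed controls for forward backward SDEs:\\
a short existence proof and a correction at time zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the existence theorems of Baghery, Khelfallah, Mezerdi
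and Turpin for optimal relaxed controls of forward-backward SDEs, in a
corrected form. The drift, diffusion, generator and running cost are bounded,
continuous in the state and the control, and independent of $Z$. In the coupled
case we assume that at least one control is admissible. We regard the backward
component as a second relaxed control, subject to a linear constraint which
forces it to be a Dirac mass. No topology on c\`adl\`ag paths is used.
A correction is necessary: we show that, for filtrations satisfying the usual
conditions, the decoupled theorem is false. It holds with its original
hypotheses and cost once right-continuity of the filtration is waived at the
single time $0$. It holds with no change when the cost of $Y_0$ is concave on
a ball determined by the bounds on the data, and this condition is sharp.
\end{abstract}

\section{Introduction}

This note concerns the controlled forward-backward stochastic differential
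equation (FBSDE)
\begin{equation}\label{FBSDE}
\left\{
\begin{array}{rcll}
dX_t&=&b(t,X_t,Y_t,U_t)\,dt+\sigma(t,X_t,Y_t,U_t)\,dW_t,& X_0=x_0,\\
-dY_t&=&h(t,X_t,Y_t,U_t)\,dt-Z_t\,dW_t-dM_t,& Y_T=\varphi(X_T),
\end{array}
\right.
\end{equation}
in which the martingale $M$ is orthogonal to the Brownian motion $W$, and the
minimization of
\begin{equation}\label{COST}
J=E\Big[\psi(X_T)+g(Y_0)+\int_0^T l(t,X_t,Y_t,U_t)\,dt\Big].
\end{equation}

For a forward equation alone, optimal relaxed controls are obtained by the
compactification method of El Karoui, Nguyen and Jeanblanc-Picqu\'e \cite{EKNJ}
and Haussmann and Lepeltier \cite{HL}. For FBSDEs there are two main approaches.
Buckdahn, Labed, Rainer and Tamer \cite{BLRT} minimize $Y_0$ by passing to the
limit in smooth problems, solved through their HJB equations. They allow the
generator to depend on $Z$, and their method was extended to coupled systems in
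\cite{BKMM,BKM}. Bahlali, Gherbal and Mezerdi \cite{BGM} instead take weak limits
of the backward components in a space of c\`adl\`ag paths. The work closest to
ours, by Baghery, Khelfallah, Mezerdi and Turpin \cite{BKMT}, follows this second
approach. Its Theorem 3.3 treats decoupled systems with controlled diffusion,
by means of the Meyer--Zheng criterion \cite{MZ}. Its Theorem 4.2 treats coupled
systems with uncontrolled diffusion, by means of Jakubowski's $S$-topology
\cite{J} and a nonmetric Skorokhod representation. (Statements and numbers
refer to the arXiv version.)

Our purpose is to replace both proofs by one elementary argument. We let the
controller choose the value $y$ of $Y_t$ together with the action $u$, and we
relax the pair to a measure $\Lambda_t(dy,du)$. Tightness then needs only a
moment bound on $Y$. Put $\xi_t=\varphi(X_T)+\int_t^T\!\int h\,d\Lambda_r\,dr$.
The backward equation says that, for every test function $\theta$, the
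increments of
\[
\int_0^t\!\int\theta(y)\,(\xi_r-y)\,\Lambda_r(dy,du)\,dr
\]
are orthogonal to the past. This constraint passes to weak limits exactly as
the forward martingale problem does. The main observation is that it also
undoes the relaxation in $y$. When $\xi_r$ is replaced by $E[\xi_r|\cF_r]$, the
integral becomes a continuous martingale of finite variation. It therefore
vanishes, and $\Lambda_r$ is carried by $\{y=E[\xi_r|\cF_r]\}$. We thus need no
conditional variations, no tightness criterion for c\`adl\`ag processes, no
Skorokhod representation and no limits of stochastic integrals.

The ingredients have known sources. The measure $dt\,\delta_{Y_t}(dy)$ is the
pseudo-path of \cite{MZ}, although we use none of the theorems of that paper.
In \cite{BLRT} it is $Z$ that is treated as a relaxed control. Numerical methods
have used $Y$ as a decision variable, and also martingale orthogonality
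conditions \cite{JZ,WNL}. The identity $E[\theta(Y)(\xi-Y)]=0$ is the standard
way to show that martingale couplings form a closed set; see
\cite[Section 2]{BHS}. Our contribution is to impose this identity on a
measure-valued $Y$ and to recover the backward equation from it
(Lemma \ref{L:char}).

We do not prove \cite[Theorem 3.3]{BKMT} word for word, because it is false as
printed (Proposition \ref{P:counter}). The last step of its proof uses the
convergence in law of $Y_0^n$ to the initial value of the limit process, which
the Meyer--Zheng topology does not give. We prove the theorem under exactly its
hypotheses, for exactly its cost, with one change in the definition of a
control: the filtration need not be right-continuous at time $0$. We also prove
it with the original definition when $g$ is concave on a suitable ball, or when
$g(Y_0)$ is replaced by $g(EY_0)$ (Theorem \ref{T:dec}). For coupled systems we
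obtain the same conclusions, with the Lipschitz and monotonicity hypotheses of
\cite[Theorem 4.2]{BKMT} weakened to continuity and the existence of one
admissible control (Theorem \ref{T:coup}).

\section{Formulation of the problem}

The actions lie in a compact metric space $K$. The processes $X$, $Y$, $W$ have
dimensions $d$, $k$, $m$. The following assumption is in force throughout.

\medskip
$\mathbf{(H_0)}$ The functions $b,\sigma,h,l$ are bounded and Borel on
$[0,T]\times\R^d\times\R^k\times K$, and continuous in $(x,y,u)$ for each $t$.
The functions $\varphi,\psi,g$ are continuous, with at most linear growth.
\medskip

For $f\in C_b^2(\R^d)$ put
$Lf=b\cdot\nabla f+\frac12\operatorname{tr}(\sigma\sigma^*D^2f)$, a function of
$(t,x,y,u)$.

\begin{definition}\label{D:control}
An \emph{extended relaxed control} is a system
$\alpha=(\Omega,\cF,\cF_t,P,q,X,Y,M)$ with the following properties.

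(1) The filtration $(\cF_t)$ is complete, and right-continuous at every $t>0$.

(2) $q$ is a progressively measurable process of probability measures on $K$.

(3) $X$ is continuous and adapted, $X_0=x_0$, and for every $f\in C_b^2(\R^d)$
\[
f(X_t)-\int_0^t\!\int_K Lf(r,X_r,Y_r,u)\,q_r(du)\,dr\quad\text{is a martingale.}
\]

(4) $Y$ is adapted, $M$ is a square integrable martingale, both are c\`adl\`ag on
$(0,T]$, and
\[
Y_t=\varphi(X_T)+\int_t^T\!\int_K h(r,X_r,Y_r,u)\,q_r(du)\,dr-(M_T-M_t),
\qquad 0\le t\le T.
\]
We call $\alpha$ a \emph{relaxed control} if moreover $\cF_0=\cF_{0+}$. We call
it \emph{strict} if $q_t=\delta_{U_t}$ for a progressively measurable $U$.
\end{definition}

Write $\cR^*$ for the class of extended relaxed controls and $\cR\subset\cR^*$
for the class of relaxed controls. Thus $\cR$ is the class of
\cite[Definition 3.2]{BKMT}. As in that definition, $M$ now denotes the whole
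martingale part of $Y$; we return to $W$ and $Z$ in Section 4. On both classes
the cost is
\[
J(\alpha)=E\Big[\psi(X_T)+g(Y_0)+\int_0^T\!\int_K l(r,X_r,Y_r,u)\,q_r(du)\,dr\Big].
\]

The next example shows that $\cR$ is too small. Its mechanism, a martingale
jump which slides to time $0$, is familiar in martingale transport
\cite{GTT}.

\begin{proposition}\label{P:counter}
Let $B\subset\R^k$ be a closed ball, and let $g$ be bounded, continuous and not
concave on $B$. Take $T=1$, $d=1$, $x_0=0$, $K=[-1,1]$, $b=u$ and
$\sigma=h=l=0$. There are bounded Lipschitz functions $\varphi:\R\to B$ and
$\psi:\R\to\R$ for which $J$ has no minimum on $\cR$.
\end{proposition}

\begin{proof}
Here $X_t=\int_0^t\int_K u\,q_r(du)\,dr$, so $X$ is $1$-Lipschitz. It is enough
to define $\varphi$ and $\psi$ on $[-1,1]$ and to extend them by constants.
Choose an affine map $\varphi:[-1,1]\to B$ such that $g\circ\varphi$ lies, at
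some point, strictly below the affine function $a$ which agrees with it at
$\pm1$. Then $\gamma=g\circ\varphi-a$ vanishes at $\pm1$ and has a minimum
$\gamma(z_0)<0$. Put $\psi(z)=1-z^2-a(z)$. For any control we have
$Y_0=\varphi(\zeta)$ with $\zeta=E[X_1|\cF_0]$. Hence
\[
J=E[1-X_1^2]+E[\gamma(\zeta)]\ \ge\ \gamma(z_0).
\]
On a Brownian filtration, take an $\cF_\varepsilon$-measurable variable $V$ with
values $\pm1$ and mean $z_0$. The control $U_t=V1_{\{t\ge\varepsilon\}}$ has cost
$1-(1-\varepsilon)^2+\gamma((1-\varepsilon)z_0)$. Letting
$\varepsilon\downarrow0$ gives $\inf_{\cR}J=\gamma(z_0)$.

A minimizer in $\cR$ would satisfy $|X_1|=1$, and so $X_t=tX_1$ for all $t$.
Then $X_1$ would be measurable for $\cF_{0+}=\cF_0$. This gives $\zeta=X_1$ and
$J=0>\gamma(z_0)$, a contradiction.
\end{proof}

\begin{remark}\label{R:simple}
The simplest instance has $\varphi(z)=z$, $\psi(z)=-z^2$ and $g(z)=z^2$ on
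$[-1,1]$. Then $J=-E[\operatorname{Var}(X_1|\cF_0)]$. The infimum $-1$ is not
attained in $\cR$. It is attained in $\cR^*$, by tossing a fair coin immediately
after time $0$.
\end{remark}

\noindent\textbf{Notations}

\begin{itemize}
\item $A=\R^k\times K$ is the enlarged action space. $\V$ is the Polish space of
measures on $[0,T]\times A$ whose first marginal is Lebesgue measure, with the
weak topology.

\item $\mathcal C$ is the space of continuous paths $[0,T]\to\R^d$ starting at
$x_0$, with the uniform distance.

\item $\Ob=\R^k\times\mathcal C\times\V$ has coordinates $(\eta,X,\Lambda)$, and
$\cG_t=\sigma(\eta,X_{\cdot\wedge t},1_{[0,t]}\Lambda)$. In particular
$\cG_0=\sigma(\eta)$. The map generating $\cG_t$ is continuous, so $\cG_t$ is
generated by bounded continuous functions. We write
$\Lambda=dt\,\Lambda_t(dy,du)$ with $(\Lambda_t)$ predictable (Appendix, item 2).

\item The \emph{law} $P^\alpha$ of $\alpha\in\cR^*$ is the distribution on $\Ob$ of
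$\big(Y_0,\,X,\,dt\,\delta_{Y_t}(dy)\,q_t(du)\big)$. The set of these laws is
denoted by $\cL$.

\item From now on $B$ is the closed ball of $\R^k$ with center $0$ and radius
$\|\varphi\|_\infty+T\|h\|_\infty$. If $\varphi$ is unbounded, $B=\R^k$.
\end{itemize}

\section{Control of decoupled FBSDEs}

The hypotheses of \cite[Theorem 3.3]{BKMT}, which imply $\mathbf{(H_0)}$, are
the following.

\medskip
$\mathbf{(H_1)}$ $b,\sigma,h,\varphi$ are bounded and continuous, and $b,\sigma$
do not depend on $y$.

$\mathbf{(H_2)}$ $h$ is Lipschitz in $y$, with a constant $\kappa>0$ independent
of $(t,x,u)$.

$\mathbf{(H_3)}$ $l,\psi,g$ are bounded and continuous.

\begin{theorem}\label{T:dec}
Assume $\mathbf{(H_1)}$--$\mathbf{(H_3)}$.
\begin{itemize}
\item[(i)] $J$ attains its minimum on $\cR^*$. Moreover, $\inf_{\cR}J$ is the
cost of some element of $\cR^*$.
\item[(ii)] If $g$ is concave on $B$, then $J$ attains its minimum on $\cR$, and
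$\min_{\cR}J=\min_{\cR^*}J$.
\item[(iii)] The cost $\widetilde J$ obtained by replacing $g(Y_0)$ with
$g(EY_0)$ attains its minimum on $\cR$, with no concavity assumption.
\end{itemize}
\end{theorem}

By Proposition \ref{P:counter}, the condition in (ii) is the weakest one on $g$
that works for all data with a given bound on the radius of $B$. Note also that
$\widetilde J=J$ whenever $Y_0$ is deterministic.

The proof rests on three lemmas. They use only $\mathbf{(H_0)}$, so they apply to
coupled systems as well. For $f\in C_b^2(\R^d)$ and $\theta\in C_c(\R^k)$, define
on $\Ob$
\begin{align*}
\xi_t&=\varphi(X_T)+\int_t^T\!\int_A h(r,X_r,y,u)\,\Lambda_r(dy,du)\,dr,\\
C_t^f&=f(X_t)-\int_0^t\!\int_A Lf(r,X_r,y,u)\,\Lambda_r(dy,du)\,dr,\\
D_t^\theta&=\int_0^t\!\int_A\theta(y)\,(\xi_r-y)\,\Lambda_r(dy,du)\,dr,\\
\Gamma&=\psi(X_T)+g(\eta)+\int_0^T\!\int_A l(r,X_r,y,u)\,\Lambda_r(dy,du)\,dr.
\end{align*}
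Each of these functions is bounded by a multiple of $1+|\eta|+|X_T|$. Each is
continuous on $\Ob$ by item 1 of the Appendix. (In $D_t^\theta$, take the term
$\varphi(X_T)$ out of the integral; the remaining integrands are bounded.) We
use the same letters for their values along a control $\alpha$. With this
convention $J(\alpha)=E[\Gamma]$, and property (4) gives
\begin{equation}\label{cond}
Y_t=E[\xi_t|\cF_t],\qquad 0\le t\le T.
\end{equation}

\begin{lemma}\label{L:tight}
The set $\cL$ is tight, and $\sup_{P\in\cL}E^P[\,|\eta|^2+|X_T|^2]<\infty$.
\end{lemma}

\begin{proof}
Let $c$ denote constants independent of the control. By (3), $X$ is the sum of
a $c$-Lipschitz process and a continuous martingale with $c$-Lipschitz bracket
(Appendix, item 3). The Burkholder--Davis--Gundy inequality gives
$E|X_t-X_s|^4\le c|t-s|^2$. So $E|X_T|^2\le c$, and the laws of $X$ are tight by
Kolmogorov's criterion. By \eqref{cond}, $E|Y_t|^2\le c$ for all $t$. Hence
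$E^P[\,|\eta|^2+\int|y|^2d\Lambda]\le c$ for all $P\in\cL$. The sets
$\{\lambda\in\V:\int|y|^2d\lambda\le n\}$ are compact by Prokhorov's theorem, so
Markov's inequality gives tightness of the laws of $\eta$ and $\Lambda$.
\end{proof}

\begin{lemma}\label{L:char}
Let $P$ be a probability on $\Ob$ with $E[\,|\eta|^2+|X_T|^2]<\infty$. Then
$P\in\cL$ if and only if
\begin{equation}\label{constraints}
E\big[\Phi\,(C_t^f-C_s^f)\big]=0,\qquad
E\big[\Phi\,(D_t^\theta-D_s^\theta)\big]=0,\qquad
E\big[\theta(\eta)(\xi_0-\eta)\big]=0
\end{equation}
for all $s<t$, $f\in C_b^2(\R^d)$, $\theta\in C_c(\R^k)$ and all bounded
continuous $\cG_s$-measurable $\Phi$.
\end{lemma}

\begin{proof}
Along a control, $\Phi$ is $\cF_s$-measurable, $\eta=Y_0$, and
$D_t^\theta-D_s^\theta=\int_s^t\theta(Y_r)(\xi_r-Y_r)\,dr$. So the first identity
follows from (3), and the other two from \eqref{cond}.

Conversely, assume \eqref{constraints}. We build a control on the completion of
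$(\Ob,P)$. Put $\cF_0=\cG_0$, $\cF_t=\cG_{t+}$ for $0<t<T$ and $\cF_T=\cG_T$, each
augmented by the null sets. Let $q_t$ be the $K$-marginal of $\Lambda_t$. Then
(1) and (2) hold. Let $M_t=E[\xi_0|\cF_t]$, chosen c\`adl\`ag on $(0,T]$. The
process $\xi_0-\xi_t$ is continuous and adapted, so
\begin{equation}\label{defY}
Y_t:=M_t-(\xi_0-\xi_t)=\xi_t-(M_T-M_t)
\end{equation}
is adapted, is c\`adl\`ag on $(0,T]$, and satisfies $Y_t=E[\xi_t|\cF_t]$. The
third identity in \eqref{constraints} says that $E[\xi_0|\eta]=\eta$, that is,
$Y_0=\eta$.

Consider the continuous adapted process
\[
N_t^\theta=\int_0^t\!\int_A\theta(y)\,(Y_r-y)\,\Lambda_r(dy,du)\,dr.
\]
For $r\ge s$, the variable $\Phi\int\theta\,d\Lambda_r$ is bounded and
$\cF_r$-measurable. Fubini's theorem and conditioning on $\cF_r$ therefore give
\[
E\big[\Phi\,(N_t^\theta-N_s^\theta)\big]
=E\big[\Phi\,(D_t^\theta-D_s^\theta)\big]=0 .
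\]
By the monotone class theorem, this identity and the one for $C^f$ hold for all
bounded $\cG_s$-measurable $\Phi$. Applying them at times $s'\downarrow s$, with
dominated convergence, extends them to all bounded $\cF_s$-measurable $\Phi$.
Thus $C^f$ and $N^\theta$ are $(\cF_t)$-martingales.

Now $N^\theta$ is a continuous martingale of finite variation starting at $0$, so
it vanishes. Hence
\[
\int_A\theta(y)\,(Y_r-y)\,\Lambda_r(dy,du)=0\qquad dr\otimes P\text{-a.e.}
\]
Let $\theta$ run through a countable subset of $C_c(\R^k)$ which determines Radon
measures. It follows that, $dr\otimes P$-a.e., the vector measure
$(Y_r-y)\,\Lambda_r(dy\times K)$ is zero. So $\Lambda_r$ is carried by
$\{Y_r\}\times K$, which means that
\[
\Lambda_r(dy,du)=\delta_{Y_r}(dy)\,q_r(du)\qquad dr\otimes P\text{-a.e.}
\]
With this substitution, the martingale property of $C^f$ is (3), and
\eqref{defY} is (4). We have built an element of $\cR^*$, and its law is $P$.
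\end{proof}

\begin{lemma}\label{L:compact}
The sets of costs $J(\cR^*)$ and $\widetilde J(\cR^*)$ are compact subsets of $\R$.
\end{lemma}

\begin{proof}
By Lemma \ref{L:tight}, every sequence in $\cL$ has a subsequence $P_n$ converging
weakly to some $P$, and $P$ inherits the second moment bound. That bound also
gives uniform integrability, so $E^{P_n}[F]\to E^P[F]$ for every continuous $F$
with $|F|\le c(1+|\eta|+|X_T|)$. Hence $P$ satisfies \eqref{constraints}, and
$P\in\cL$ by Lemma \ref{L:char}. So $\cL$ is compact. The same convergence shows
that the two costs, $E^P[\Gamma]$ and $E^P[\Gamma-g(\eta)]+g(E^P\eta)$, are
continuous functions of $P\in\cL$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:dec}]
We first check that $\cR$ is not empty. Fix $u_0\in K$. By $\mathbf{(H_1)}$, the
martingale problem (3) with $q=\delta_{u_0}$ has a solution $X$ on a filtration
satisfying the usual conditions (Appendix, item 3). On the bounded adapted
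c\`adl\`ag processes, with the complete norm
$\|\sup_t e^{2\kappa t}|Y_t|\,\|_{L^\infty}$, the map
\[
Y\longmapsto\Big(E\Big[\varphi(X_T)+\int_t^Th(r,X_r,Y_r,u_0)\,dr\,\Big|\,\cF_t\Big]\Big)_{t\le T}
\]
is $\frac12$-Lipschitz by $\mathbf{(H_2)}$. Its fixed point satisfies (4). The rest
of the proof uses only $\mathbf{(H_0)}$ and the fact that $\cR^*$ is not empty.

For $\alpha\in\cR^*$, define $\alpha^+$ by replacing $\cF_0,Y_0,M_0$ with the right
limits $\cF_{0+},Y_{0+},M_{0+}$. By backward martingale convergence,
$\alpha^+\in\cR$ and $Y_{0+}=E[\xi_0|\cF_{0+}]$. Since $\xi_0\in B$, we have
\begin{equation}\label{plus}
Y_{0+}\in B,\qquad E[Y_{0+}|\cF_0]=Y_0 .
\end{equation}

(i) The set $J(\cR^*)$ is compact by Lemma \ref{L:compact}, so it contains the
infimum of each of its nonempty subsets. Apply this to $J(\cR^*)$ and to $J(\cR)$.

(ii) Let $\alpha$ minimize $J$ on $\cR^*$. By \eqref{plus} and Jensen's inequality,
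$E[g(Y_{0+})]\le E[g(Y_0)]$. The other terms of the cost are unchanged. So
$J(\alpha^+)\le J(\alpha)$, and $\alpha^+$ is optimal in both classes.

(iii) Let $\alpha$ minimize $\widetilde J$ on $\cR^*$, as Lemma \ref{L:compact}
permits. By \eqref{plus}, $\widetilde J(\alpha^+)=\widetilde J(\alpha)$.
\end{proof}

\begin{remark}
The two numbers in (i) can differ. In the example of Remark \ref{R:simple},
replace the drift by the continuous function $b(t,x)=\max(-2t,\min(2x/t,2t))$,
with $b(0,x)=0$. The solutions starting at $0$ are $X_t=t^2X_1$ with $|X_1|\le1$.
So $J=0$ on $\cR$, while $\min_{\cR^*}J=-1$.
\end{remark}

\begin{corollary}\label{C:strict}
Assume in addition that $\{(b,\sigma\sigma^*,h,l)(t,x,y,u):u\in K\}$ is convex
for every $(t,x,y)$. Then the controls given by Theorem \ref{T:dec} can be chosen
strict.
\end{corollary}

\begin{proof}
We use the classical selection argument, as in \cite{EKNJ,BKMT}. Given a
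control, put $F(t,\omega,u)=(b,\sigma\sigma^*,h,l)(t,X_t,Y_t,u)$. The set
$F(t,\omega,K)$ is compact and convex, so it contains
$\int_KF(t,\omega,u)\,q_t(du)$. By item 4 of the Appendix, applied to the
progressive $\sigma$-field, this integral equals $F(t,\omega,U_t)$ for a
progressively measurable $U$. Replacing $q$ by $\delta_U$ preserves (3), (4) and
the cost.
\end{proof}

\section{Control of coupled FBSDEs}

We now let $b$ and $\sigma$ depend on $y$. When $\sigma$ does not depend on $u$,
the relaxed system can also be written with a Brownian motion, as in
\cite[Section 4]{BKMT}:
\begin{equation}\label{SDEform}
\left\{
\begin{aligned}
X_t&=x_0+\int_0^t\!\int_K b(r,X_r,Y_r,u)\,q_r(du)\,dr
      +\int_0^t\sigma(r,X_r,Y_r)\,dW_r,\\
Y_t&=\varphi(X_T)+\int_t^T\!\int_K h(r,X_r,Y_r,u)\,q_r(du)\,dr
      -\int_t^TZ_r\,dW_r-(M_T-M_t).
\end{aligned}
\right.
\end{equation}
Here $W$ is an $(\cF_t)$-Brownian motion, $X$ and $Y$ are adapted, $Z$ is
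progressively measurable with $E\int_0^T|Z_r|^2dr<\infty$, and $M$ is a square
integrable martingale, c\`adl\`ag on $(0,T]$ and orthogonal to $W$. Define
$\cR_W^*$ and $\cR_W$ as in Definition \ref{D:control}, with \eqref{SDEform} in
place of (3) and (4). Stochastic integrals are taken in the filtration
$(\cF_{t+})$.

\begin{theorem}\label{T:coup}
Assume $\mathbf{(H_0)}$.
\begin{itemize}
\item[(a)] If $\cR^*$ is not empty, then conclusions (i)--(iii) of
Theorem \ref{T:dec} hold.
\item[(b)] If $\sigma$ does not depend on $u$ and $\cR_W^*$ is not empty, then
they hold with $\cR_W^*$ and $\cR_W$ in place of $\cR^*$ and $\cR$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) was proved in Section 3. For (b), apply (a) to the system with forward
state $(X,W)$, initial point $(x_0,0)$, drift $(b,0)$ and diffusion matrix
$\binom{\sigma}{I_m}$. It suffices to check that the controls of this system
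correspond to solutions of \eqref{SDEform}, with the same filtration and the same
$q,X,Y$.

By It\^o's formula, a solution of \eqref{SDEform} is such a control, with
martingale $\int Z\,dW+M$. Conversely, take such a control, with martingale $M'$,
and put $R_t=X_t-x_0-\int_0^t\int_K b\,dq_r\,dr$. By item 3 of the Appendix, $R$
and $W$ are continuous martingales with
\[
d\langle W\rangle_t=I_m\,dt,\qquad d\langle R,W\rangle_t=\sigma\,dt,\qquad
d\langle R\rangle_t=\sigma\sigma^*dt .
\]
So $W$ is a Brownian motion by L\'evy's theorem. The martingale
$R-\int\sigma\,dW$ has zero bracket, so it vanishes; this is the forward equation.
The Kunita--Watanabe decomposition $M'=\int Z\,dW+M$, with any jump at time $0$
left in $M$, gives the backward equation.
\end{proof}

\begin{remark}
Theorem 4.2 of \cite{BKMT} assumes $\mathbf{(H_3)}$; that $b,\sigma,h$ are bounded,
measurable, Lipschitz in $(x,y)$ and continuous in $u$; and the conditions of Peng
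and Wu \cite{PW}. Under the latter, $\varphi$ is Lipschitz and the FBSDE has a
unique strong solution for each control. These hypotheses thus imply those of (b).

There is a reason to keep only solvability. The conditions of \cite{PW}, as
recalled in \cite[Section 2]{LW}, imply
\[
\langle\mathcal A(t,v)-\mathcal A(t,v'),\,v-v'\rangle
\le-\beta_1|G(x-x')|^2-\beta_2|G^*(y-y')|^2,
\]
where $v=(x,y,z)$, $\mathcal A=(-G^*h,Gb,G\sigma)$, the matrix $G$ has full rank,
and $\beta_1,\beta_2\ge0$ are not both zero. Bounded coefficients cannot satisfy
this, since the left side then grows at most linearly. Solvability, on the other
hand, holds for instance for Lipschitz data and small $T$ \cite[Chapter 1]{MY}.
The system of Proposition \ref{P:counter} is uniquely solvable for every control,
so unique solvability does not remove the difficulty at time $0$.
\end{remark}

\begin{corollary}
Under the convexity assumption of Corollary \ref{C:strict}, the controls given by
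Theorem \ref{T:coup} can be chosen strict.
\end{corollary}

\begin{proof}
The replacement of $q$ by $\delta_U$ in the proof of Corollary \ref{C:strict} uses
only $\mathbf{(H_0)}$ and convexity, and it also preserves \eqref{SDEform}.
\end{proof}

\section{Conclusion}

Once $Y$ is counted among the controls, the admissible laws of an FBSDE
satisfying $\mathbf{(H_0)}$ are described by the linear identities
\eqref{constraints}. The compactness argument for forward equations then applies,
whether or not the system is coupled. Compactness requires that the controller be
allowed to randomize immediately after time $0$. For concave $g$ this freedom
brings no gain; for other $g$ an optimum can fail to exist without it. Like
\cite{BKMT}, we do not treat coefficients which depend on $Z$.

\section{Appendix}

Besides textbook martingale theory and weak convergence on Polish spaces, we used
four standard facts from the control of forward equations.

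\medskip
1) \emph{Stable convergence} \cite{JM}. Let $\mathcal X$ be a Polish space. Let
$\mu_n\to\mu$ weakly on $[0,T]\times\mathcal X$, all with Lebesgue measure as first
marginal. Then $\int F\,d\mu_n\to\int F\,d\mu$ for every bounded Borel $F$ which is
continuous in the second variable.

Take $\mathcal X=A\times\Ob$ and $\mu_n=\Lambda(\omega_n)\otimes\delta_{\omega_n}$,
where $\omega_n\to\omega$. It follows that
$\omega\mapsto\int F(r,y,u,\omega)\,\Lambda(\omega)(dr,dy,du)$ is continuous on $\Ob$
whenever $F$ is bounded, Borel, and continuous in $(y,u,\omega)$ for each $r$.
Factors such as $1_{[0,t]}(r)$ are allowed.

\medskip
2) \emph{Predictable disintegration} (see \cite[Lemma 3.2]{L}). Let $\Lambda_t$ be
the weak limit of the probabilities $n\Lambda((t-\frac1n,t]\times\cdot\,)$ when
$t>0$ and the limit exists, and a fixed probability otherwise. This process is
$(\cG_t)$-predictable. Lebesgue's differentiation theorem, applied to a countable
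convergence determining family, gives $\Lambda=dt\,\Lambda_t$.

\medskip
3) \emph{Martingale problems} \cite[Chapters 4 and 6]{SV}. If $b,\sigma$ are
bounded and (3) holds, then $X_t-x_0-\int_0^t\int_K b\,dq_r\,dr$ is a continuous
martingale with bracket $\int_0^t\int_K\sigma\sigma^*dq_r\,dr$. If $b$ and $\sigma$
are bounded continuous functions of $(t,x)$ alone, the martingale problem has a
solution from every initial point. It remains a solution for the usual
augmentation of the filtration.

\medskip
4) \emph{Filippov's lemma} \cite[Theorem 18.17]{AB}. Let $\mathcal S$ be a
measurable space, and let $F:\mathcal S\times K\to\R^n$ be measurable in the first
variable and continuous in the second. If $v:\mathcal S\to\R^n$ is measurable and
$v(s)\in F(s,K)$ for all $s$, then $v(s)=F(s,U(s))$ for some measurable
$U:\mathcal S\to K$.

\end{document}
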